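# Neighborhood Size, Not Slide Size: Multiple Instance Learning with a Margin under Local Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Instance Learning (MIL) trains a patch classifier from labels that only say whether a slide contains a tumor patch. For linear patch classifiers with margin $\gamma$, this takes polynomial time when the $N$ patches of a slide are i.i.d., while the best bound we know for arbitrary slides is $N^{O(1/\sqrt\gamma)}$. Models of tissue lie in between, with each patch depending on its neighbors. We analyze this case, assuming noise-free labels, through a perceptron that pools by max in the forward pass and, on missed slides, by mean in the backward pass. Suppose each patch is independent of everything outside a neighborhood of $B$ patches on a line or planar grid, and both classes have probability at least $\varepsilon$. Then $\tilde O(N/\varepsilon)\,(B\log\frac1\varepsilon)^{O(1/\sqrt\gamma)}$ slides per class give expected error $O(\varepsilon)$, in time polynomial in this number and the dimension. The learner needs neither stationarity nor patch positions. For statistical query algorithms, we prove that cost $B^{\Omega(\log(1/\gamma))}$ is necessary at small margins. We also prove that stationary nearest-neighbor dependence on a cycle already forces their cost to be superpolynomial in $1/\gamma$.

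## 1 Introduction

Whole slide images are too large to classify directly. They are cut into thousands of patches, and a pooling function combines the patch scores into one prediction. Training is difficult because the slide label does not say which patches are responsible for it.

The computational theory of this problem has concentrated on two extremes. With i.i.d. patches, MIL reduces to learning with random label noise [2]. With arbitrary patches, it contains hard problems such as learning DNF formulas [4]. Jafarinia et al. [1] adopt an intermediate model in which only nearby patches are dependent. They argue that log-sum-exp (LSE) pooling needs an inverse temperature of order $\log N$ to detect a small lesion. They also propose Maxsoft, which combines a hard forward pass with a soft backward pass. Their analysis leaves open whether any training procedure can exploit local dependence to find a good classifier.

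In this paper, we show that a hard-forward, soft-backward rule can, provided that labels are noise-free and patches are separated by a margin. The expensive part of the cost then depends on the neighborhood size $B$ instead of the slide size $N$. Dependence is still not free: for statistical query (SQ) algorithms, the polynomial guarantee for i.i.d. patches fails even when each patch depends only on its two neighbors.

| Patches | Upper bound | SQ lower bound |
|---|---|---|
| i.i.d. | $\mathrm{poly}(N,1/\gamma)$ [2, 3] | |
| Locally dependent on a grid | $\mathrm{poly}(N)\,B^{O(1/\sqrt\gamma)}$ (Theorem 1) | $B^{\Omega(\log(1/\gamma))}$ (Theorem 2), and $(1/\gamma)^{\omega(1)}$ for constant $B$ (Theorem 3) |
| Arbitrary | $N^{O(1/\sqrt\gamma)}$, via [7, 8] | $N^{\Omega(\log(1/\gamma))}$ (Theorem 2) |

*Table 1: Cost of learning a halfspace with small margin $\gamma$ from noise-free slide labels, at constant error and constant class probabilities. Factors polynomial in the dimension are omitted.*

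Our contributions, all for noise-free labels and separable patches, are:

- **A convergence theorem under local dependence.** It covers every dependency graph of bounded degree and every slide size, with no stationarity assumption. For fixed degree, margin and error, the number of slides is nearly linear in $N$.
- **Two SQ lower bounds.** One matches the order of our exponent when separability is measured by contrast. The other separates nearest-neighbor dependence from independence.
- **A patch-level guarantee.** A masked variant finds most tumor patches without any independence assumption, provided that lesions alter few other patches.

## 2 Related Work

### 2.1 Pooling and Straight-Through Training

The split between the two passes comes from Maxsoft [1], an instance of straight-through estimation [11]. Ying [12] relates straight-through training to the perceptron for quantized two-layer networks. Barnfield et al. [21] analyze softmax pooling with an independent Gaussian background.

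### 2.2 Computational Theory of MIL

Auer et al. [4] and Blum and Kalai [2] give efficient learners for i.i.d. instances. For arbitrary bags, Sabato and Tishby [5] show that polylogarithmically many bags in $N$ suffice statistically, but their learner needs an oracle for one-sided agnostic learning. Goel and Klivans [6] learn margin halfspaces without independence when the bag label is a Lipschitz function of the average instance label. For the usual MIL rule, that Lipschitz constant is $N$.

Summing the Chebyshev polynomial of Klivans and Servedio [7] over the patches, as in a set kernel [8], gives cost $N^{O(1/\sqrt\gamma)}$. The related problem of learning intersections of halfspaces is studied in [9, 10]. None of these results uses local dependence.

### 2.3 Techniques

Our separability condition is a one-sided approximation, as in the reliable learning of Kanade and Thaler [13]. Subtracting one population from another is standard in positive-unlabeled learning [14]. Our conditioning lemma is related to the conditional Lovász local lemma [15], but does not require the bad events to be rare.

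The lower bounds use pairwise correlations [16]. Daniely [17] obtained hardness for agnostic halfspace learning from the fact that parity has a low-degree threshold representation on typical inputs. We use that idea with the XOR-majority predicate [18]. Our addition is a one-dependent process that absorbs the atypical inputs and leaves the slide labels exact.

## 3 Background: MIL Formulation

A slide is a random tuple $X=(X_1,\dots,X_N)$ of patches. An unknown set $H$ contains the tumor patches, and the label is
$$y=\max_j \mathbf 1\{X_j\in H\}.$$
Write $\pi_c=P(y=c)$, and let $P_c$ and $\mathbb E_c$ denote conditioning on $y=c$. The learner draws slides from each class. A classifier has *miss rate* $a=P_1(\hat y=0)$ and *false-alarm rate* $b=P_0(\hat y=1)$.

Let $\phi$ map patches into the unit ball of a Hilbert space, and put $f_w(x)=\langle w,\phi(x)\rangle$. The features are **$(R,\Delta)$-separating** if some $u$ with $\|u\|\le R$ satisfies
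$$|f_u|\le 1\ \text{ outside } H,\qquad f_u\ge\Delta\ \text{ on } H.$$
We call $\Delta$ the *contrast*.

Patches in the unit ball of $\mathbb R^d$ have **margin $\gamma\in(0,1]$ with $M$ subtypes** if there are unit vectors $v_1,\dots,v_M$ and thresholds $\theta_m\in[-1,1]$ such that:

- every normal patch satisfies $\langle v_m,x\rangle\le\theta_m$ for all $m$;
- every tumor patch satisfies $\langle v_m,x\rangle\ge\theta_m+\gamma$ for some $m$.

Unless stated otherwise, $M=1$.

## 4 Our Method

### 4.1 Theoretical Analysis

We summarize the results here. Appendix A contains formal statements and complete proofs.

**Theorem 1 ((Informal) Learning under Local Dependence).** *Suppose the patches have margin $\gamma$, each is independent of all patches outside a neighborhood of size $B$, and $\pi_0,\pi_1\ge\varepsilon$. On a line or planar grid, a kernel perceptron reaches expected error $2\varepsilon$ with*
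$$T=\frac{N\log(N/\varepsilon)}{\varepsilon}\,\Big(B\log\frac1\varepsilon\Big)^{O(1/\sqrt\gamma)}$$
*slides per class and $O(N^2T^2)$ kernel evaluations. On an arbitrary graph, the last factor is replaced by $B^{O(1/\gamma)}/\varepsilon$.*

The formal version (Theorem 5 and Corollary 1) also allows weak long-range dependence and several subtypes. It shows that a contrast polynomial in $B$ and $\log(1/\varepsilon)$ suffices on a grid.

Contrast is closely tied to temperature. Suppose a score $q$ is at most $q_0$ on normal patches and at least $q_0+\delta$ on tumor patches. Then the LSE summand $e^{\beta(q-q_0)}$ has contrast $e^{\beta\delta}$. Separating arbitrary slides by the sum takes $\beta$ of order $(\log N)/\delta$. If the features represent this summand linearly, our rule needs only $\beta$ of order $(\log B+\log\log\frac1\varepsilon)/\delta$.

**Theorem 2 ((Informal) The Neighborhood Size Sets the Exponent).** *Let the features be $(R,\Delta)$-separating with $\Delta\ge2$, and let the error and class probabilities be constant. Slides with neighborhoods of size $B$ can be learned at cost $\mathrm{poly}(N)\,R^{O(1+\log B/\log\Delta)}$. If $N\ge B\ge4$ and $R$ is large in terms of $\Delta$, the SQ complexity is at least $R^{\Omega(1+\log B/\log\Delta)}$.*

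The formal versions are Corollary 1 and Theorem 7. Taking $B=N$ shows that, for arbitrary slides, no SQ algorithm has cost $\mathrm{poly}(N)$ times a function of $\gamma$ alone.

**Theorem 3 ((Informal) Nearest-Neighbor Dependence Is Already Hard).** *For stationary slides on a cycle in which each patch depends only on its two neighbors, the SQ complexity of learning with margin $\gamma$ is not polynomial in $N$, $d$ and $1/\gamma$.*

The formal version is Theorem 8. Finally, we consider individual patches.

**Theorem 4 ((Informal) Patch-Level Recall).** *Suppose the patches have margin $\gamma$ and normal slides have an arbitrary distribution. Suppose a tumor slide arises from a normal one by changing, on average, at most $C$ patches per tumor patch. Then $N^2(C/\varepsilon)^{O(1/\sqrt\gamma)}$ slides per class give expected patch recall $1-O(\varepsilon)$ and false-alarm rate $O(\varepsilon)$.*

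The formal version is Theorem 6.

### 4.2 The Maxmean Perceptron

A patch is *flagged* if $|f_w(x)|>2$. A slide is predicted positive if it contains a flagged patch, and otherwise it *passes*. Let $\Phi(X)=\sum_j\phi(X_j)$.

> **Algorithm 1 (Maxmean).** Start with $w=0$. In each of $T$ rounds, independently draw $X\sim P_1$ and $X'\sim P_0$.
>
> 1. If $X'$ does not pass, let $x^*$ be its patch of largest $|f_w|$, and set $w\leftarrow w-\operatorname{sign}(f_w(x^*))\,\phi(x^*)$.
> 2. Otherwise, if $X$ passes, set $w\leftarrow w+\eta\,(\Phi(X)-\Phi(X'))$.
>
> Return the vector held at the start of a uniformly random round.

The forward pass is always a maximum. The backward weights are those of LSE at $\beta=\infty$ on false alarms and at $\beta=0$ on misses.

In step 2, the reference slide $X'$ should cancel the normal tissue of $X$. The cancellation is imperfect, because a lesion changes its surroundings and both slides are conditioned on global events. Our main lemma bounds the total resulting bias on any bounded patch statistic, independently of $N$. The hard forward pass supplies the boundedness, since every score in a passing slide lies in $[-2,2]$.

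### 4.3 Masked Updates

Algorithm 1 stops learning from a tumor slide once one of its patches is flagged. To find the remaining tumor patches, let $\Phi_w(X)$ be the sum of $\phi$ over the unflagged patches.

> **Algorithm 2 (Masked Maxmean).** Proceed as in Algorithm 1, but in every round set
> $$w\leftarrow w+\eta\,(\Phi_w(X)-\Phi_w(X'))-\tfrac12\operatorname{sign}(f_w(x^*))\,\phi(x^*),$$
> where the last term is omitted if $X'$ passes.

## 5 Conclusion and Discussion

With a margin and noise-free labels, local dependence moves the expensive part of MIL from the slide size to the neighborhood size. For SQ algorithms, it does not restore the polynomial complexity of the i.i.d. case.

Several limitations remain. Our guarantees concern the two perceptrons above, not Maxsoft with cross-entropy and a multilayer head. We have neither optimized constants nor run experiments. The lower bounds apply only to SQ algorithms. The exponents match in terms of contrast, but not in terms of margin: for constant $B$, a gap remains between a quasi-polynomial lower bound and the upper bound $2^{O(1/\sqrt\gamma)}$.

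## A Theoretical Analysis

We first define the data model, then prove the upper bounds, and finish with the lower bounds.

### A.1 Data Generation Model

For a graph on $[N]$, let $\Gamma_s(j)$ be the set of sites within distance $s$ of $j$, including $j$. Fix integers $2\le B=V_1\le V_2\le\cdots$ with $|\Gamma_s(j)|\le V_s$ for all $j$.

**Assumption 1 (Local Dependence).** *For every $j$, the joint law of $X_j$ and $(X_k)_{k\notin\Gamma_1(j)}$ is within total variation distance $\alpha$ of the product of their two laws.*

For $\alpha=0$, this is the usual joint form of local dependence, which is stronger than the pairwise wording in [1]. One can always take $V_s=B^s$. We say the graph has *quadratic growth* if one can take $V_s=s^2B$. This covers dependence range $h$ on a line, with $B=2h+1$, and on a planar grid, with $B=(2h+1)^2$.

Greedy coloring splits any set of sites into at most $B$ *classes* without internal edges. Applying Assumption 1 one site at a time shows that the patches of a class $I$ are within total variation distance $|I|\alpha$ of being independent.

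Throughout Section A.2, we impose Assumption 1 together with
$$0<\varepsilon\le\tfrac13,\qquad \pi_0,\pi_1\ge\varepsilon,\qquad \alpha\le\frac{\varepsilon^2}{4N^4}.\tag{1}$$
For an integer $r\ge2$ of our choice, define
$$\chi=17\,rB\,V_{r+2}\,(B/\varepsilon^3)^{2/r}.\tag{2}$$

### A.2 Convergence of Maxmean

**Theorem 5 (Convergence under Local Dependence).** *Assume Assumption 1 and (1), and let the features be $(R,\Delta)$-separating with $\Delta\ge24\chi$. Put*
$$\sigma^2=32NB\log\frac{8N^3}{\varepsilon^2},\qquad \eta=\min\Big\{\frac{\Delta}{2\sigma^2},\frac1{4\Delta}\Big\}.$$
*If $T\ge (R^2/\varepsilon)\max\{2\sigma^2/\Delta^2,\,4\}$, then the output of Algorithm 1 satisfies $\mathbb E[a+b]\le2\varepsilon$.*

*Proof of Theorem 5.* We bound the bias of step 2, then its second moment, and then apply the perceptron potential argument. For a function $g$ on patches, write
$$\bar g(X)=\sum_j\big(g(X_j)-\mathbb E g(X_j)\big).$$

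**Lemma 1 (Conditioning on a Product Event).** *Let $E=\{X_k\in E_k\text{ for all }k\}$ have probability $Z$. Let $i$ be a site, and let $t\ge P(X_i\in E_i)$. If $|g|\le1$, then*
$$|\mathbb E[\bar g\,\mathbf 1_E]|\le16\,rB\,V_{r+2}\,t^{2/r}Z^{1-2/r}+4N^3\alpha .$$

*Proof.* Put $c_j=|\mathrm{Cov}(g(X_j),\mathbf 1_E)|$. It suffices to bound $\sum_jc_j$. Since $c_j\le2Z$, the claim holds if $Z\le2N^2\alpha$. Assume otherwise, and define
$$\rho=t/Z\ge1,\qquad \lambda(U)=\sum_{k\in U}P(X_k\notin E_k).$$

*Total violation probability.* Split $[N]\setminus\Gamma_1(i)$ into at most $B$ classes. For each class $I$, the set $I\cup\{i\}$ has no internal edges, so $Z\le te^{-\lambda(I)}+N\alpha$. As $N\alpha\le Z/2$, this gives $\lambda(I)\le\log(2\rho)$. The sites of $\Gamma_1(i)$ contribute at most $B$. Using $\log\rho\le r(\rho^{1/r}-1)$ and $r\ge2$, we obtain
$$\lambda([N])\le B(2+\log\rho)\le\Lambda:=rB\rho^{1/r}.$$

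*A recursion over balls.* Fix $j$, and let $z_s$ be the probability that all constraints outside $\Gamma_s(j)$ hold. If they hold but $E$ fails, some $k\in\Gamma_s(j)$ violates its constraint. Since $\Gamma_1(k)\subseteq\Gamma_{s+1}(j)$, Assumption 1 and a union bound give
$$z_s\le Z+\lambda(\Gamma_s(j))\,z_{s+1}+N\alpha.\tag{3}$$
The event defining $z_1$ contains $E$, and its covariance with $g(X_j)$ is at most $2\alpha$ in absolute value. Hence
$$c_j\le2(z_1-Z)+2\alpha.\tag{4}$$

*Quiet sites.* Let $\theta=\rho^{-1/r}/2$. Call $j$ *quiet* if $\lambda(\Gamma_{r+1}(j))\le\theta$ and $i\notin\Gamma_{r+2}(j)$. For such $j$ we have $z_{r+2}\le t$, and (3) gives $z_s\le\frac32Z+\theta z_{s+1}$ for $2\le s\le r+1$. Therefore
$$z_2\le3Z+\theta^rt\le4Z.$$
Combining (4) with (3) at $s=1$ yields $c_j\le8Z\lambda(\Gamma_1(j))+4N\alpha$. The quiet sites thus contribute at most $8ZB\Lambda+2Z$.

*Other sites.* Since $\sum_j\lambda(\Gamma_{r+1}(j))\le V_{r+1}\Lambda$, the number of other sites is at most
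$$V_{r+2}+V_{r+1}\Lambda/\theta\le3V_{r+2}\Lambda\rho^{1/r}.$$
Each contributes at most $2Z$. The total over all sites is at most $16ZV_{r+2}\Lambda\rho^{1/r}$, which proves the claim. □

**Lemma 2 (Bias).** *Let $F$ be any set of patches, let $A$ be the event that no patch lies in $F$, and put $a=P_1(A)$. If $|g|\le1$, then*
$$|\mathbb E_0[\bar g\mathbf 1_A]|\le\chi,\qquad |\mathbb E_1[\bar g\mathbf 1_A]|\le\chi\,(a+\varepsilon).$$

*Proof.* Write $C=16rBV_{r+2}$, so that $\chi\ge C(B/\varepsilon^3)^{2/r}+1$. The event $A\cap\{y=0\}$ is a product event of probability at most $\pi_0$. Apply Lemma 1 with $t=1$ and divide by $\pi_0$. The result is at most $C\varepsilon^{-2/r}+\varepsilon\le\chi$.

For the second bound, split $A\cap\{y=1\}$ according to the first index $i$ with $X_i\in H$. Each piece is a product event, and the probabilities $Z_i$ of the pieces sum to $\pi_1a$. Lemma 1 applies to the $i$th piece with $t_i=P(X_i\in H)$.

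Every class $I$ satisfies $\pi_0\le\exp(-\sum_{i\in I}t_i)+N\alpha$. Hence $\sum_it_i\le B\log(2/\varepsilon)\le B/\varepsilon$. By Hölder's inequality,
$$
\begin{aligned}
|\mathbb E_1[\bar g\mathbf 1_A]|&\le\frac{C(B/\varepsilon)^{2/r}(\pi_1a)^{1-2/r}+4N^4\alpha}{\pi_1}\\
&\le C(B/\varepsilon^3)^{2/r}\,\varepsilon^{2/r}a^{1-2/r}+\varepsilon\ \le\ \chi(a+\varepsilon).\qquad\square
\end{aligned}
$$

**Lemma 3 (Fluctuations).** *Let $Y(X)=\|\Phi(X)-\mathbb E\Phi\|^2$. Then $\mathbb E_c(Y-\sigma^2/4)_+\le2\varepsilon$ for $c=0,1$.*

*Proof.* We use the coloring method of [20] with the following inequality [19, Theorem 3.5]. A sum of $n$ independent, centered Hilbert-space vectors of norm at most $2$ has norm exceeding $\sqrt{8n\ell}$ with probability at most $2e^{-\ell}$.

Take $\ell=\log(8N^3/\varepsilon^2)$ and apply this to each nonempty class. Since $\sum_I\sqrt{|I|}\le\sqrt{NB}$,
$$P(Y>8NB\ell)\le2Ne^{-\ell}+N\alpha.$$
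Here $8NB\ell=\sigma^2/4$, and always $Y\le4N^2$. Thus $\mathbb E(Y-\sigma^2/4)_+\le2\varepsilon^2$. Divide by $\pi_c\ge\varepsilon$. □

We now fix the current vector $w$, with flagged set $F$ and error rates $a,b$. We bound the expected decrease of $\|w-u\|^2$ in one round.

**False alarms.** Step 1 occurs with probability $b$. The patch $x^*$ is normal, so $|f_u(x^*)|\le1$, whereas $|f_w(x^*)|>2$. The decrease is at least $2(2-1)-1=1$.

**Misses.** Step 2 occurs on an event $U$ of probability $a(1-b)$. Put
$$D=\Phi(X)-\Phi(X'),\qquad g=(f_u\mathbf 1_{H^c}-f_w)\mathbf 1_{F^c},$$
so that $|g|\le3$. On $U$, no patch is flagged, $X$ contains a tumor patch, and $X'$ contains none. Therefore
$$\langle u-w,D\rangle\ge\Delta+\bar g(X)-\bar g(X').$$
The two slides are independent, so Lemma 2 gives
$$\mathbb E\big[\mathbf 1_U(\bar g(X)-\bar g(X'))\big]=(1-b)\,\mathbb E_1[\bar g\mathbf 1_A]-a\,\mathbb E_0[\bar g\mathbf 1_A]\ge-6\chi(a+\varepsilon).$$
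Also $\|D\|^2\le2Y(X)+2Y(X')$, so Lemma 3 gives
$$\mathbb E[\mathbf 1_U\|D\|^2]\le\sigma^2a+8\varepsilon\le\sigma^2(a+\varepsilon).$$

**Combining the steps.** The expected decrease is at least
$$b+2\eta\Delta\,a(1-b)-(12\eta\chi+\eta^2\sigma^2)(a+\varepsilon).$$
Our choices ensure $12\eta\chi+\eta^2\sigma^2\le\eta\Delta\le1/4$. The decrease is therefore at least
$$b(1-2\eta\Delta)+\eta\Delta(a-\varepsilon)\ge\eta\Delta(a+b-\varepsilon).$$
The total decrease over $T$ rounds is at most $R^2$. Hence $\mathbb E[a+b]\le\varepsilon+R^2/(\eta\Delta T)\le2\varepsilon$. □

**Corollary 1 (Explicit Rates).** *Assume Assumption 1 and (1), and put $T_0=N\log(N/\varepsilon)/\varepsilon$. With a polynomial kernel, Algorithm 1 achieves $\mathbb E[a+b]\le2\varepsilon$ after the following numbers of rounds.*

1. *For $(R,\Delta)$-separating features with any $\Delta>1$: $\ T=O(T_0R^{2k})$, where $k=O(1+\log(B/\varepsilon)/\log\Delta)$.*
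2. *For margin $\gamma$ with $M$ subtypes, on a graph of quadratic growth: $\ T=T_0\,(MB\log\frac1\varepsilon)^{O(1/\sqrt\gamma)}$.*
3. *For margin $\gamma$ with $M$ subtypes, on any graph: $\ T=T_0\,M^{6/\sqrt\gamma}B^{O(1/\gamma)}/\varepsilon$.*

*In each case it uses $O(N^2T^2)$ kernel evaluations.*

*Proof.* Since $24\chi\ge B$, Theorem 5 needs $O(T_0\|u\|^2)$ rounds once a vector $u$ of contrast $24\chi$ is available. The vector $w$ combines at most $2NT$ patch features, and each round scores $2N$ patches. This gives the count of kernel evaluations.

For part 1, the tensor power $\phi^{\otimes k}$ is $(R^k,\Delta^k)$-separating. Take $r=2$ and $V_s=B^s$, so that $\chi=34B^6/\varepsilon^3$. Then take $k=\lceil\log(24\chi)/\log\Delta\rceil$.

For the other parts, we construct any desired contrast $\Delta\ge1$ as in [7]. Let $\psi(x)=(1,x)/\sqrt2$ and $\phi=\psi^{\otimes k}$. The function $\ell_m(x)=1+\langle v_m,x\rangle-\theta_m$ is always at least $-1$, and it is at most $1$ on normal patches. We can write
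$$\ell_m=\langle c_m,\psi\rangle,\quad 1=\langle e,\psi\rangle,\qquad \|c_m\|\le\sqrt{10},\quad\|e\|=\sqrt2.$$

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Its recurrence gives $\mathsf T_k(\ell_m)=\langle u_k,\psi^{\otimes k}\rangle$, where
$$u_0=1,\qquad u_1=c_m,\qquad u_{k+1}=2c_m\otimes u_k-e\otimes e\otimes u_{k-1}.$$
By induction, $\|u_k\|\le7^k$. Moreover, $|\mathsf T_k|\le1$ on $[-1,1]$, $\mathsf T_k$ increases on $[1,\infty)$, and
$$\mathsf T_k(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^k\ge2^{k\sqrt\gamma-1}.$$

The average $M^{-1}\sum_m\mathsf T_k(\ell_m)$ therefore lies in $[-1,1]$ on normal patches and is at least $2^{k\sqrt\gamma-1}/M-1$ on tumor patches. With $k=\lceil\log_2(2M(\Delta+1))/\sqrt\gamma\rceil$, the features are $(R,\Delta)$-separating with
$$R^2\le49^k\le49\,\big(2M(\Delta+1)\big)^{6/\sqrt\gamma}.\tag{5}$$

Set $\Delta=24\chi$. For part 2, choose $r=\lceil\log(B/\varepsilon^3)\rceil$, which gives $\chi=O(B^2\log^3(B/\varepsilon))$. For part 3, choose $r=\lceil36/\sqrt\gamma\rceil$, which gives $\chi\le17rB^{r+4}\varepsilon^{-\sqrt\gamma/6}$. Substituting into (5) finishes the proof. □

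### A.3 Patch-Level Recall

This subsection does not use Assumption 1. Let $K$ be the expected number of tumor patches in a tumor slide. Let $a'K$ be the expected number of those that are unflagged, so that $1-a'$ is the patch recall. Define
$$\nu=\sup_g\Big|\mathbb E_1\sum_jg(X_j)-\mathbb E_0\sum_jg(X_j)\Big|,$$
where $g$ ranges over functions with $|g|\le1$ that vanish on $H$.

**Theorem 6 (Patch-Level Recall).** *Let the slide distribution be arbitrary, and let the features be $(R,\Delta)$-separating with $\Delta\ge\max\{4,\,6\nu/(\varepsilon K)\}$. Take*
$$\eta=\min\Big\{\frac{\varepsilon\Delta K}{8N^2},\frac1{2\Delta K}\Big\},\qquad T\ge\frac{R^2}{\varepsilon\eta\Delta K}.$$
*Then the output of Algorithm 2 satisfies $\mathbb E[a'+b]\le3\varepsilon$.*

*Proof.* Let $D=\Phi_w(X)-\Phi_w(X')$. On unflagged tumor patches, $f_u-f_w\ge\Delta-2$. On unflagged normal patches, $|f_u-f_w|\le3$. Hence
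$$\mathbb E\langle u-w,D\rangle\ge(\Delta-2)Ka'-3\nu\ge\tfrac12\Delta K(a'-\varepsilon).$$
When present, the false-alarm term has inner product at least $1/2$ with $u-w$. The whole step has expected squared norm at most $b/2+8\eta^2N^2$. The expected decrease of $\|w-u\|^2$ is therefore at least
$$b/2+\eta\Delta K(a'-\varepsilon)-8\eta^2N^2\ge\eta\Delta K(a'+b-2\varepsilon).$$
Summing over the rounds proves the claim. □

If $P_0$ and $P_1$ can be coupled so that at most $CK$ patches differ on average, then $\nu\le2CK$. Together with (5), this gives Theorem 4.

### A.4 Statistical Query Lower Bounds

An SQ algorithm submits functions $\psi(X,y)\in[-1,1]$ of the whole slide and receives their expectations up to a tolerance. We say that a family of distributions has *SQ complexity above $L$* if the following holds. Every algorithm making at most $L$ queries of tolerance $1/L$ fails, on some member and with probability above $1/2$, to return a slide classifier with $a+b\le1/2$. The classifier may have any form.

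We use the following version of a standard argument [16].

**Lemma 4.** *Let $Q$ make $X$ and $y$ independent, with class probabilities at least $1/4$. Consider $m$ distributions with the same class probabilities and with densities $1+h_s$ relative to $Q$. Let $L\ge16$, and suppose that in $L^2(Q)$,*
$$\|h_s\|^2\le\omega,\qquad |\langle h_s,h_{s'}\rangle|\le\frac1{2L^2}\quad(s\ne s'),\qquad m\ge16\,\omega L^3 .$$
*Then the family has SQ complexity above $L$.*

*Proof.* Suppose $|\psi|\le1$, and $n$ members satisfy $|\langle\psi,h_s\rangle|>1/L$. Summing their $h_s$ with appropriate signs and applying Cauchy–Schwarz gives
$$n^2/L^2\le n\omega+n^2/(2L^2).$$
Thus $n\le2\omega L^2$.

Fix the algorithm's randomness and answer according to $Q$. Add to its queries the function $\mathbf 1\{\hat y\ne y\}/(4\pi_y)$, where $\hat y$ is its output. This function has mean $1/4$ under $Q$ and mean $(a+b)/4$ under each member.

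For all but $2\omega L^2(L+1)\le m/4$ members, every answer is valid and $a+b\ge1-4/L>1/2$. Averaging over the randomness finishes the proof. □

**Theorem 7 (Necessity of the Exponent).** *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge2$, $N\ge B\ge4$ and $R\ge R_0(\Delta)$. There is a family with $(R,\Delta)$-separating features and balanced classes, satisfying Assumption 1 with $\alpha=0$ and quadratic growth, whose SQ complexity is above*
$$R^{\,c\,(1+\log B/\log\Delta)}.$$

For $\Delta=2$, the patches in this family have margin $\gamma=1/R$. The bound is then $B^{\Omega(\log(1/\gamma))}$.

*Proof.* **A code.** Put $\kappa=\lfloor\log_2B\rfloor$ and $k=\lceil128\Delta^2\kappa\rceil$. Let $t\ge1$ be the least integer with $\sum_{i=1}^t\binom ki>2^{\kappa-1}$. Then $(ek/t)^t\ge2^{\kappa/2}$, so
$$\frac\kappa t\le2\log_2\Big(129e\Delta^2\,\frac\kappa t\Big).$$
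It follows that $\kappa/t=O(\log\Delta)$.

There exist $g_1,\dots,g_k\in\mathbb F_2^{\kappa+1}$ such that:

- (i) $|k^{-1}\sum_j(-1)^{g_j\cdot z}|\le1/(4\Delta)$ for every $z\ne0$;
- (ii) no nonempty set of fewer than $t$ of the $g_j$ has a sum whose first $\kappa$ coordinates vanish.

Indeed, choose them uniformly at random. By Hoeffding's inequality, (i) fails with probability at most $2^{\kappa+2}e^{-4\kappa}<1/2$. By a union bound, (ii) fails with probability at most $1/2$.

**The slides.** Let $n=\lfloor R^2/(4\Delta^2)\rfloor$, and fix a secret $s\in[n]^k$. Draw $z\in\mathbb F_2^{\kappa+1}$ uniformly, and let $y$ be its last coordinate. Form $x\in\{\pm1\}^{k\times n}$ as follows. Set $x_{j,s_j}=(-1)^{g_j\cdot z}$, and flip a uniformly random set of $\lfloor k/(8\Delta)\rfloor$ of these entries. Fill the other entries with independent fair signs.

For each $v\in\mathbb F_2^\kappa$, the slide contains the unit vector
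$$X_v=(kn)^{-1/2}\big((-1)^{g_j\cdot(v,1)}\,x_{j,i}\big)_{j,i}.$$
Pad the slide with zero vectors, and let $\phi$ be the identity. The dependency graph is a clique of size $2^\kappa\le B$ together with isolated sites.

Take $u=2\Delta\sqrt{n/k}\sum_je_{j,s_j}$, where the $e_{j,i}$ are the standard basis vectors. Then $\|u\|\le R$. Before the flips,
$$f_u(X_v)=\frac{2\Delta}k\sum_j(-1)^{g_j\cdot(z+(v,1))},$$
and the flips change this by at most $1/2$. Thus $f_u(X_v)\ge\Delta$ if $z=(v,1)$, and $|f_u(X_v)|\le1$ otherwise, by (i). With $H=\{f_u>1\}$, the slide label is exactly $y$.

**Correlations.** The slide is a function of $x$ that does not involve $s$, so we may work with $(x,y)$. Let $Q$ be uniform. Each density is at most $2^k$, so we can take $\omega=2^k$.

By (ii), every character with a nonzero coefficient in $h_s$ uses only entries $(j,s_j)$, and uses at least $t$ of them. Secrets agreeing in fewer than $t$ positions therefore give orthogonal $h_s$. Each secret agrees in at least $t$ positions with at most $2^kn^{k-t}$ secrets. A greedy choice gives at least $n^t/2^k$ orthogonal members.

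The ratio $k/t$ is bounded in terms of $\Delta$. For $R\ge R_0(\Delta)$, we therefore have $n\ge R$ and $R^{t/4}\ge16\cdot4^k$. Lemma 4 applies with $L=R^{t/4}$, and $t=\Omega(1+\log B/\log\Delta)$. □

**Theorem 8 (Hardness under Nearest-Neighbor Dependence).** *For a sequence of margins $\gamma\to0$, there are families of slides with margin $\gamma$, dimension $d\le1/\gamma$ and size $N=O(\log^2\frac1\gamma)$, such that:*

1. *each distribution is invariant under rotations of the $N$-cycle and satisfies Assumption 1 on that cycle, with $B=3$ and $\alpha=0$;*
2. *both classes have probability at least $1/4$;*
3. *the SQ complexity is above* $\exp\!\big(\Omega\big(\log^2\tfrac1\gamma\,/\,(\log\log\tfrac1\gamma)^2\big)\big)$.

Listing the cycle in the order $1,N,2,N-1,\dots$ places neighbors at most two positions apart. These slides therefore also fit the sequence model of [1], with bandwidth two.

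*Proof.* The construction mixes tumor patches with rare normal *decoys*, so that the mixture has no low-degree structure. A decoy is always followed by a tumor patch or by another decoy. As a result, decoys almost never appear in normal slides.

**The patches.** Let $k$ be large and odd, and put $N=k$ and $n=k^2$. A raw patch is a pair $x=(x',x'')\in\{0,1\}^n\times\{0,1\}^n$. For a secret set $S\subseteq[n]$ of size $k$, define
$$s(x)=\sum_{i\in S}x'_i,\qquad m(x)=2\sum_{i\in S}x''_i-k,\qquad \xi(x)=(-1)^{s(x)}\operatorname{sign}m(x).$$
Call an integer $s$, or a patch with that value of $s(x)$, *central* if $|s-k/2|\le\sqrt{k\log k}$. A patch with $\xi=-1$ is a tumor patch if it is central, and a decoy otherwise. All patches with $\xi=1$ are normal.

Unless $Q$ is indicated, expectations and norms below refer to uniform raw patches. Under this measure, $\xi$ is a fair sign independent of $x'$. By Hoeffding's inequality, a patch is noncentral with probability $\zeta\le2/k^2\le1/k$.

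**The margin.** Let $q_0(s)=\prod_j(s-j)^2$, where $j$ ranges over the even central integers. Define $q_1$ likewise with the odd ones, and put
$$f=m\,(q_0-q_1)-(k+1)\,q_0q_1 .$$
For central odd $s$ we get $f=mq_0$ with $q_0\ge1$. For central even $s$ we get $f=-mq_1$ with $q_1\ge1$. For noncentral $s$, both $q_i$ are at least $1$, so $|q_0-q_1|\le q_0q_1$ and $f\le-1$. Thus $f\ge1$ on tumor patches and $f\le-1$ on normal patches.

As a polynomial in the bits, $f$ has degree at most $D=O(\sqrt{k\log k})$. The absolute values of its coefficients sum to $k^{O(D)}$. Encode a patch by its $d\le(2n+1)^D$ multilinear monomials of degree at most $D$, divided by $\sqrt d$. This encoding does not depend on $S$. For a sufficiently large constant $C$, the encoded patches have margin
$$\gamma=k^{-C\sqrt{k\log k}},\tag{6}$$
and $d\le1/\gamma$.

**The process.** Let $c_0=1-2/k$, and define
$$
c(x)=\begin{cases}c_0&\text{if }\xi(x)=1,\\ -1&\text{if $x$ is a decoy},\\ (c_0+\zeta)/(1-\zeta)&\text{if $x$ is a tumor patch}.\end{cases}
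$$
Then $|c|\le1$, because $\zeta\le1/k$. The conditional mean of $c$ given either value of $\xi$ is $c_0$. Hence $\mathbb Ec=c_0$ and $\mathbb E[c\,\xi]=0$.

With indices taken modulo $N$, give the slide the density
$$p(x_1,\dots,x_N)=\prod_{i=1}^N\big(1+c(x_i)\,\xi(x_{i+1})\big)$$
relative to the uniform measure. It is nonnegative and rotation invariant. Integrating out one patch cuts the cycle:
$$\mathbb E_{x_j}\big[(1+c(x_{j-1})\xi(x_j))(1+c(x_j)\xi(x_{j+1}))\big]=1+c_0\,\xi(x_{j+1}).\tag{7}$$
Integrating the remaining path from its last site backward shows that $\mathbb Ep=1$. Applying (7) to both neighbors of $j$ shows that $X_j$ is independent of all its non-neighbors jointly. This proves part 1.

**The labels.** Wherever $p>0$, a decoy is followed by a patch with $\xi=-1$. A slide without tumor patches therefore has $\xi=1$ everywhere or consists entirely of decoys. Consequently,
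$$p\,\mathbf 1\{y=0\}=(1-1/k)^k\prod_i(1+\xi(x_i))+J,\qquad J=2^k\,\mathbf 1\{\text{all decoys}\}.\tag{8}$$
Here $\mathbb EJ=\zeta^k$ and $\|J\|^2=(2\zeta)^k$. Thus $\pi_0=(1-1/k)^k+\zeta^k\in[1/4,1/2]$, independently of $S$. This proves part 2.

**Correlations.** Let $W_S$ be the span of the functions $\xi(x_i)g$, where $i\in[N]$ and $g$ depends only on the $S$-indexed bits of the other patches. Every character appearing in such a function contains all $S$-indexed bits of $x_i'$. For another secret $S'\ne S$, the space $W_S$ is therefore orthogonal to every function of the $S'$-indexed bits.

Expand $p$ over subsets $U$ of the cycle. If $U$ is nonempty and proper, then $i\in U$ and $i+1\notin U$ for some $i$. The corresponding term involves $x_{i+1}$ only through $\xi(x_{i+1})$, so it lies in $W_S$.

The term for the full cycle is $\prod_ic(x_i)\xi(x_i)$. Writing $c=c_0+(c-c_0)$ shows that it differs by an element of $W_S$ from
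$$\prod_i(c(x_i)-c_0)\,\xi(x_i).$$
The squared norm of this product is at most $(1-c_0^2)^k\le(4/k)^k$.

Together with (8), this gives, for each label $\ell\in\{0,1\}$,
$$p\,\mathbf 1\{y=\ell\}-\pi_\ell=w_{S,\ell}+e_{S,\ell},\qquad w_{S,\ell}\in W_S,\quad \|e_{S,\ell}\|\le2(4/k)^{k/2}.$$
Both terms on the right depend only on the $S$-indexed bits.

Let $Q$ have uniform raw patches and an independent label with probabilities $\pi_0,\pi_1$. For $S\ne S'$, only the remainders can correlate, so
$$|\langle h_S,h_{S'}\rangle_Q|\le\sum_\ell\frac{|\langle e_{S,\ell},e_{S',\ell}\rangle|}{\pi_\ell}\le32\,(4/k)^k.$$
Each density relative to $Q$ is at most $\omega=4\cdot2^k$, and there are $\binom{k^2}k\ge k^k$ secrets. For large $k$, Lemma 4 applies with $L=k^{k/4}$.

By (6), $\log(1/\gamma)=C\sqrt k\,(\log k)^{3/2}$. Hence $N=O(\log^2\frac1\gamma)$ and
$$\log L=\frac k4\log k=\Theta\!\left(\frac{\log^2(1/\gamma)}{(\log\log(1/\gamma))^2}\right).$$
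This proves part 3. □
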